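\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\rs}{\mathsf{s}}
\newcommand{\rx}{\mathsf{x}}
\newcommand{\ry}{\mathsf{y}}
\newcommand{\rz}{\mathsf{z}}
\newcommand{\rw}{\mathsf{w}}
\newcommand{\rj}{\mathsf{j}}
\newcommand{\rr}{\mathsf{r}}
\newcommand{\ra}{\mathsf{a}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Ts}{T_{\mathrm{s}}}
\newcommand{\Pfa}{P_{\mathrm{FA}}}
\newcommand{\Pmd}{P_{\mathrm{MD}}}
\newcommand{\Pbar}{\overline{P}_{\mathrm{MD}}}
\newcommand{\Bi}{B_{\mathrm{in}}}
\newcommand{\Bo}{B_{\mathrm{out}}}
\newcommand{\Mi}{M_{\mathrm{in}}}
\newcommand{\Mo}{M_{\mathrm{out}}}
\newcommand{\smm}{\sigma_{\mathrm{MMSE}}}
\newcommand{\sef}{\sigma_{\mathrm{eff}}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\dist}{dist}
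\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Short Proofs of Error Bounds for Extremum-Based Detection of a
Time-Delayed Gaussian Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider two sensors that must detect a common, time-delayed signal when one
of them may send the other only the index of its largest sample. For Gaussian
signal and noise with flat bandlimited spectra, and a positive threshold, Weiss
stated nonasymptotic bounds on the false alarm and mis-detection probabilities
of this scheme. We prove the false alarm bound in full, without Rice's formula,
and we read the mis-detection formula off a single product of independent
events. With time measured in sampling periods, let $\eta$ be the fractional
part of the maximal delay. The original proof of the mis-detection bound is
valid only for delays within $\eta$ of zero. Ours covers delays within $\eta$
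of any integer, hence all delays if $\eta\ge1/2$. For the remaining delays,
which the original statement includes but its proof does not reach, we obtain
the bound only up to a factor smaller than two.
\end{abstract}

\begin{IEEEkeywords}
Distributed detection, extremum encoding, time-delay, nonasymptotic bounds.
\end{IEEEkeywords}

\section{Introduction}
Sensors that share a low-rate link cannot exchange their waveforms, and must
base a joint decision on a few bits. A useful message in this regime is the
position of the largest sample in a block. It has been employed for estimating
Gaussian correlations~\cite{hadar}, for time-delay estimation~\cite{wkw}, and
for detection under an integer delay in discrete time~\cite{wl}.

Recently, Weiss~\cite{weiss} extended the detection scheme to continuous time,
where the delay is an arbitrary point of a known interval. The main results
there are upper bounds on the false alarm (FA) and mis-detection (MD)
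probabilities. The first is derived from Rice's formula. The second is derived,
as in~\cite{wl}, by decomposing the received signal into an estimate and a
residual, conditioning in several stages, evaluating the resulting Gaussian
expectations, and averaging over the density of the block maximum.

This note revisits both bounds in the flat-spectrum Gaussian model
of~\cite{weiss}. Its contributions are as follows:
\begin{enumerate}
\item We prove the FA bound exactly as stated in~\cite{weiss}, by rotating an
arc of a circle. The device is classical (cf.~\cite{ylvisaker,js,efron}), and
makes Rice's formula unnecessary;
\item We obtain the MD formula in one step. Once a single \emph{fixed} sample is
conditioned on, the event that it is the largest and that the decoder's samples
stay below the threshold factors over time; and
\item We partly repair a gap in the MD proof of~\cite{weiss}, which may use
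samples lying outside the decoder's window. A monotonicity argument gives the
stated bound whenever the window holds as many aligned samples as the bound
counts (condition~\eqref{eq:cond} below). Otherwise one sample is missing, and
we lose a factor smaller than two.
\end{enumerate}
In the last case we fall short of the statement of~\cite[Prop.~2]{weiss}, which
is made for every delay. We neither prove nor disprove it there, and the
argument of~\cite{weiss} does not cover that case either
(Remark~\ref{rem:gap}).

The scheme, the two formulas, and the distinction between samples inside and
outside the encoded block are due to~\cite{weiss,wl}. Bounding a bandlimited
process through its independent Nyquist samples is standard;
see, e.g.,~\cite{abmo}.

Sections~\ref{sec:model} and~\ref{sec:scheme} recall the model and the scheme,
Section~\ref{sec:analysis} states and proves the bounds, and
Section~\ref{sec:conc} concludes.

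\subsection{Notations}
Random quantities are set in sans-serif. We write $\Phi$ for the standard normal
distribution function, $Q\triangleq1-\Phi$, and $\Phi_2(\cdot,\cdot;\rho)$ for
the joint distribution function of two jointly Gaussian standard normal
variables with correlation $\rho$. Further, $\sinc(v)\triangleq\sin(\pi v)/(\pi
v)$, $[N]\triangleq\{0,\ldots,N-1\}$, and $\dist(v,\ZZ)$ is the distance from
$v$ to the nearest integer.

\section{Problem Formulation}\label{sec:model}
Let $\rs(t)$, $\rz_1(t)$ and $\rz_2(t)$ be independent, zero-mean, stationary
Gaussian processes with positive variances $\sigma_{\rs}^2$, $\sigma_1^2$ and
$\sigma_2^2$. Each has a flat spectrum on $(-B/2,B/2)$, that is, correlation
coefficient $\sinc(B\tau)$ at lag $\tau$. As usual, we take versions with
continuous paths. The encoder observes $\rx(t)$ and the decoder observes
$\ry(t)$, where
\begin{align*}
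\cH_0:\ &\rx(t)=\rz_1(t), &&\ry(t)=\rz_2(t),\\
\cH_1:\ &\rx(t)=\rs(t)+\rz_1(t), &&\ry(t)=\rs(t-\delta)+\rz_2(t).
\end{align*}
The delay $\delta\in\Delta\triangleq[-\delta_m,\delta_m]$ is deterministic and
unknown, and $\delta_m>0$. The encoder may send $k$ bits to the decoder, which
then chooses a hypothesis.

\section{The Joint Compression-Detection Scheme}\label{sec:scheme}
Let $\Ts\triangleq1/B$, $N\triangleq2^k$, $t_n\triangleq n\Ts$ and
$\rx[n]\triangleq\rx(t_n)$. In the scheme of~\cite{weiss}, the encoder sends the
almost surely unique index
\begin{equation*}
\rj\triangleq\arg\max_{n\in[N]}\rx[n],
\end{equation*}
and the decoder compares the largest value of $\ry(t)$ in the window
$t_{\rj}+\Delta$ with a threshold $\gamma>0$. The error probabilities are
\begin{align*}
\Pfa(\gamma)&\triangleq
\PP\Big(\sup_{\tau\in\Delta}\ry(t_{\rj}+\tau)>\gamma\Bigm|\cH_0\Big),\\
\Pmd(\gamma)&\triangleq
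\PP\Big(\sup_{\tau\in\Delta}\ry(t_{\rj}+\tau)<\gamma\Bigm|\cH_1\Big).
\end{align*}

\section{Performance Analysis}\label{sec:analysis}
We state the two bounds first, and prove them in Sections~\ref{sec:fa}
and~\ref{sec:md}.

\begin{proposition}[FA bound]\label{prop:fa}
For every $\gamma>0$,
\begin{equation}\label{eq:fa}
\Pfa(\gamma)\le Q\Big(\frac{\gamma}{\sigma_2}\Big)
+\frac{\delta_mB}{\sqrt3}\exp\Big(-\frac{\gamma^2}{2\sigma_2^2}\Big).
\end{equation}
\end{proposition}

For the MD bound we keep the parameters of~\cite{weiss},
\begin{align*}
\sigma_{\rx}^2&\triangleq\sigma_{\rs}^2+\sigma_1^2, &
\beta&\triangleq\sigma_{\rs}^2/\sigma_{\rx}^2,\\
\smm^2&\triangleq\sigma_2^2+\beta\sigma_1^2, &
\sef^2&\triangleq\beta^2\sigma_{\rx}^2+\smm^2.
\end{align*}
Note that $\sef^2=\sigma_{\rs}^2+\sigma_2^2$. Write $\delta_mB=L+\eta$, with $L$
an integer and $0\le\eta<1$, and for $c\in\ZZ$ let
\begin{equation}\label{eq:min}
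\Mi(c)\triangleq\min\{L,c\}+\min\{L,N-1-c\}
\end{equation}
and $\Mo(c)\triangleq2L-\Mi(c)$. Suppressing the dependence on $\gamma$, define
\begin{gather*}
A(x)\triangleq Q\Big(\frac{\beta x-\gamma}{\smm}\Big),\qquad
\Bo\triangleq\Phi\Big(\frac{\gamma}{\sef}\Big),\\
\Bi(x)\triangleq
\Phi_2\Big(\frac{x}{\sigma_{\rx}},\frac{\gamma}{\sef};
\frac{\beta\sigma_{\rx}}{\sef}\Big)\Big/\Phi\Big(\frac{x}{\sigma_{\rx}}\Big).
\end{gather*}
With $x_u\triangleq\sigma_{\rx}\Phi^{-1}(u)$, the bound
of~\cite[Prop.~2]{weiss} is
\begin{equation*}
\Pbar(\gamma)\triangleq\sum_{j=0}^{N-1}\int_0^1\!
A(x_u)\,\Bi(x_u)^{\Mi(j)}\,\Bo^{\Mo(j)}\,u^{N-1}\mathrm{d}u.
\end{equation*}

\begin{proposition}[MD bound]\label{prop:md}
Let $\gamma>0$ and $\delta\in\Delta$. If
\begin{equation}\label{eq:cond}
\dist(\delta B,\ZZ)\le\eta,
\end{equation}
then
\begin{equation}\label{eq:md}
\Pmd(\gamma)\le\Pbar(\gamma).
\end{equation}
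Whether or not \eqref{eq:cond} holds,
\begin{equation}\label{eq:mdall}
\Pmd(\gamma)\le\frac{\Pbar(\gamma)}{\Phi(\gamma/\sef)}<2\,\Pbar(\gamma).
\end{equation}
\end{proposition}

\begin{remark}\label{rem:gap}
The proof in~\cite[eqs.~(67)--(69)]{weiss} bounds the decoder's statistic from
below by the largest of the samples $\ry(t_{\rj}+\delta+\ell\Ts)$,
$|\ell|\le L$. These sampling times all lie in $t_{\rj}+\Delta$ if and only if
$|\delta|B\le\eta$, and the step is not justified otherwise. For instance, when
$\delta_mB$ is an integer, it covers only $\delta=0$. Since $|\delta|B\le\eta$
implies \eqref{eq:cond}, inequality \eqref{eq:md} contains every case
established by that proof.
\end{remark}

\begin{remark}\label{rem:widen}
Condition \eqref{eq:cond} holds for every delay that is a multiple of $\Ts$, and
for all delays if $\eta\ge1/2$. If $\eta<1/2$, the decoder can secure
\eqref{eq:md} for all delays by enlarging $\delta_m$ to $(L+\frac12)\Ts$. This
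leaves $\Pbar$ unchanged, and adds at most $1/(2\sqrt3)$ to the coefficient of
the exponential in \eqref{eq:fa}.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:fa}}\label{sec:fa}
Put $g\triangleq\gamma/\sigma_2$. Under $\cH_0$, the index $\rj$ is independent
of the stationary process $\ry=\rz_2$, so
$\Pfa(\gamma)=\PP(\sup_{\Delta}\rz_2/\sigma_2>g)$.

Divide $\Delta$ into $n$ equal steps, and define $\theta_n\in[0,\pi]$ by
$\cos\theta_n=\sinc(2\delta_mB/n)$. The values of $\rz_2/\sigma_2$ at the two
ends of a step are distributed as
\begin{equation*}
\big(\rr\cos\ra,\ \rr\cos(\ra-\theta_n)\big),
\end{equation*}
where $(\rr,\ra)$ are the polar coordinates of a standard Gaussian vector in the
plane. The angle $\ra$ is uniform and independent of $\rr$, and
$\PP(\rr>g)=e^{-g^2/2}$.

If $\rr\le g$, neither value exceeds $g$. Given $\rr>g$, the angles at which the
first value exceeds $g$ form an arc, and those for the second value form the
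same arc rotated by $\theta_n$. The rotation gains a set of length at most
$\theta_n$. Hence a step goes from a value $\le g$ to a value $>g$ with
probability at most $\frac{\theta_n}{2\pi}e^{-g^2/2}$. If some grid value
exceeds $g$, then either the first one does or there is such a step. This
therefore has probability at most
\begin{equation*}
Q(g)+\frac{n\theta_n}{2\pi}\,e^{-g^2/2}.
\end{equation*}
Let $n\to\infty$ through powers of two. By path continuity, the probability on
the grid increases to $\Pfa(\gamma)$. Since $\sinc(v)=1-\pi^2v^2/6+O(v^4)$, we
have $n\theta_n\to2\pi\delta_mB/\sqrt3$, which gives
\eqref{eq:fa}.\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:md}}\label{sec:md}
We work under $\cH_1$, with the aligned samples
\begin{equation*}
\rw[n]\triangleq\ry(t_n+\delta)=\rs(t_n)+\rz_2(t_n+\delta).
\end{equation*}
Since $\sinc$ vanishes at the nonzero integers, the Gaussian pairs
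$(\rx[n],\rw[n])$, $n\in\ZZ$, are independent. Each has variances
$\sigma_{\rx}^2,\sef^2$ and covariance $\sigma_{\rs}^2=\beta\sigma_{\rx}^2$.
Thus $A(x)$, $\Bi(x)$ and $\Bo$ are the probabilities of $\{\rw[n]<\gamma\}$
given $\rx[n]=x$, given $\rx[n]\le x$, and unconditionally. As $A$ is
decreasing, its average over $\{\rx[n]\le x\}$ is at least its overall average:
\begin{equation}\label{eq:inout}
\Bi(x)\ge\Bo.
\end{equation}

\smallskip\noindent\textbf{The product formula:}
Fix $j\in[N]$, and let $\cI\subset\ZZ$ consist of $j$, of $m$ other indices in
$[N]$, and of $r$ indices outside $[N]$. Then
\begin{multline}\label{eq:product}
\PP\big(\rj=j,\ \rw[n]<\gamma\text{ for all }n\in\cI\big)\\
=\int_0^1A(x_u)\,\Bi(x_u)^m\,\Bo^{\,r}\,u^{N-1}\,\mathrm{d}u.
\end{multline}
Indeed, condition on the value $u$ of the uniform variable
$\Phi(\rx[j]/\sigma_{\rx})$. Then $\rj=j$ means that $\rx[n]\le x_u$ for every
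other $n\in[N]$, so the event constrains each pair separately. The pair $j$
contributes the factor $A(x_u)$. The other $m$ pairs of $\cI\cap[N]$ contribute
$u\Bi(x_u)$ each, the remaining $N-1-m$ pairs of $[N]$ contribute $u$ each, and
the $r$ outside pairs contribute $\Bo$ each. Their product is the integrand.

Let $F(m)$ denote \eqref{eq:product} with $r=2L-m$. By \eqref{eq:inout}, $F$ is
nondecreasing, and by definition $\Pbar(\gamma)=\sum_{j\in[N]}F(\Mi(j))$.

\smallskip\noindent\textbf{The samples in the window:}
Let $d$ be an integer in $[-L,L]$ nearest to $\delta B$, and put
$\varepsilon\triangleq\delta B-d$. If $|\delta B|\le L$, then
$|\varepsilon|=\dist(\delta B,\ZZ)$, and otherwise
$|\varepsilon|=|\delta B|-L\le\eta$. So $|\varepsilon|<1$ always, and
$|\varepsilon|\le\eta$ under \eqref{eq:cond}. The set
\begin{equation*}
\cI_j\triangleq\{j-d+\ell:\ \ell=-L,\ldots,L\}
\end{equation*}
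contains $j$. With $c=j-d$, the number of its other indices in $[N]$ is
$\min\{c+L,N-1\}-\max\{c-L,0\}=\Mi(c)$. Moreover,
\begin{equation}\label{eq:times}
\rw[j-d+\ell]=\ry\big(t_j+(\ell+\varepsilon)\Ts\big).
\end{equation}
Under \eqref{eq:cond} we have $|\ell+\varepsilon|\Ts\le\delta_m$, so all these
samples lie in the window $t_j+\Delta$. An MD with $\rj=j$ forces them to be
below $\gamma$, and \eqref{eq:product} gives
\begin{equation}\label{eq:shifted}
\Pmd(\gamma)\le\sum_{j\in[N]}F\big(\Mi(j-d)\big).
\end{equation}

\smallskip\noindent\textbf{Removing the shift:}
By \eqref{eq:min}, $\Mi$ is concave and symmetric about $(N-1)/2$. Its $N$
largest values on $\ZZ$ are therefore taken on $[N]$. Since $F$ is
nondecreasing, the sum in \eqref{eq:shifted} is at most
$\sum_{j\in[N]}F(\Mi(j))=\Pbar(\gamma)$. This proves \eqref{eq:md}.

If \eqref{eq:cond} fails, then, as $|\varepsilon|<1$, only the sample with
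$\ell=L\sign(\varepsilon)$ in \eqref{eq:times} can leave the window. If it does,
it is not $\rw[j]=\ry(t_j+\delta)$, because $\delta\in\Delta$. Dropping its
index from $\cI_j$ deletes one factor $\Bi(x_u)$ or $\Bo$ from
\eqref{eq:product}. By \eqref{eq:inout}, this multiplies each term of
\eqref{eq:shifted} by at most $1/\Bo$. Since $\gamma>0$ gives $1/2<\Bo<1$, we
obtain \eqref{eq:mdall} in all cases.\hfill$\blacksquare$

\section{Concluding Remarks}\label{sec:conc}
In the flat-spectrum Gaussian model, the FA bound of~\cite{weiss} follows from a
planar rotation, and the MD formula from the independence of the aligned pairs.
We proved the MD bound as stated under \eqref{eq:cond}, and within a factor
$1/\Phi(\gamma/\sef)<2$ for every delay.

It remains open whether this factor can be removed. When \eqref{eq:cond} fails,
the window holds only $2L$ aligned samples, and \eqref{eq:product} accounts for
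them exactly. A proof of \eqref{eq:md} for such delays would thus have to use
the values of the received signal between these samples.

\end{document}
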